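\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\collapse}{\mathbf{NP}\subseteq\mathbf{coNP}/\mathrm{poly}}
\newcommand{\nocollapse}{\mathbf{NP}\not\subseteq\mathbf{coNP}/\mathrm{poly}}
\newcommand{\NRD}{\mathrm{NRD}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\ABD}{\mathrm{ABD}}
\newcommand{\KB}{\mathit{KB}}
\newcommand{\cc}[1]{\mathsf{#1}}
\newcommand{\clos}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Kernel Lower Bounds from Non-Redundancy\\
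for Satisfiability and Abduction in Schaefer's Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability and abduction are fixed-parameter tractable in the number $n$ of
variables for every constraint language $S$. We ask how far their instances can
be compressed in polynomial time. Let $\NRD_S(n)$ be the largest number of
constraints on $n$ variables none of which follows from the others, and assume
$\nocollapse$. We prove that, for every finite Boolean language on the
$\NP$-complete side of Schaefer's dichotomy and every $\eps>0$, satisfiability
has no compression to $O(\NRD_S(n)/n^\eps)$ bits. The same holds for projective
languages over larger finite domains. The bound also applies to
co-nondeterministic compression, and in that model it is tight up to the
factor $n^\eps$.

We then treat the three positive abduction problems of Mahmood, Meier and
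Schmidt for all finite Boolean languages, including the affine ones. Each
problem is in $\PP$, has optimal compression exponent two, or obeys the
non-redundancy lower bound. For Horn, Krom and affine knowledge bases, an
ordinary kernel with $\NRD_S(n)$ constraints matches this bound. For
non-Schaefer languages we obtain no matching kernel, but give a randomised
interactive protocol within a factor $n^{1+\eps}$. Our main tool turns an
arbitrary non-redundant formula into a memory that stores its own addresses.
\end{abstract}

\section{Introduction}

Parameterised complexity gives a precise meaning to preprocessing. A
\emph{kernel} is a polynomial-time algorithm that replaces an instance by one
with the same answer whose size is bounded in terms of the parameter. For
problems about formulas, the most basic parameter is the number $n$ of
variables. If constraints have arity at most $r$, deleting duplicates leaves
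$O(n^r)$ of them, so the question is which exponent is optimal. Building on
Fortnow and Santhanam~\cite{FS}, Dell and van Melkebeek~\cite{DvM} proved that
the exponent $r$ is optimal for $r$-CNF satisfiability, $r\ge3$, unless
$\collapse$. This inclusion would collapse the polynomial hierarchy~\cite{Yap}.

Abduction is the search for an explanation. Given a knowledge base $\KB$,
hypotheses $H$ and manifestations $M$, one looks for a set $E\subseteq H$ that
is consistent with $\KB$ and, together with $\KB$, entails $M$. The problem is
$\Sigma_2^{\PP}$-complete~\cite{EG}. Fellows et al.~\cite{FPRR} studied its
parameterised complexity for several classes of CNF formulas, including the
existence of polynomial kernels. Mahmood, Meier and Schmidt~\cite{MMS} carried
the study over to Schaefer's framework~\cite{Schaefer}, in which $\KB$ is built
from a fixed constraint language $S$. They considered explanations of any size
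($\ABD$), of bounded size ($\ABD_\le$) and of exact size ($\ABD_=$). For the
parameter $n=|V|$, all their problems are fixed-parameter tractable. The
influence of the language shows only in the size of the kernels.

The usual algebraic method does not see this size. The classifications
in~\cite{NZ,MMS} replace each constraint by a gadget with fresh variables, and
so depend only on the co-clone of $S$. This replacement destroys the parameter
$n$, and indeed languages of the same co-clone have different kernel sizes.
Even for satisfiability, optimal exponents are known only for particular
families of languages~\cite{DvM,JP,CJP,LW}. The lower bounds come from explicit
constructions, typically by expressing a wide clause and reducing from a
problem in~\cite{DvM}. The upper bounds come from finding and deleting implied
constraints.

Deleting implied constraints leads, at best, to the \emph{non-redundancy}
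$\NRD_S(n)$, the largest size of an $n$-variable formula in which no constraint
follows from the others~\cite{BCK,Carbonnel}. This quantity governs the size of
sparsifiers~\cite{BG} and the space of streaming algorithms~\cite{SV}. It is far
from being classified, and over finite domains every rational exponent
$\alpha\ge1$ occurs~\cite{Rich}. Its relation to kernels is discussed
in~\cite{Carbonnel,BG,Haviv}. A kernel may rewrite a formula completely and has
to preserve just one bit, the answer. To our knowledge, it was open whether
this freedom lets some $\NP$-hard Boolean language have kernels polynomially
smaller than its non-redundancy.

We show that it does not, assuming $\nocollapse$. For every finite Boolean
language on the hard side of Schaefer's dichotomy, satisfiability has no
compression to $O(\NRD_S(n)/n^\eps)$ bits (Theorem~\ref{thm:sat}). The proof
needs no information about $\NRD_S$ or about the formulas that attain it. It
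extends to projective languages over any finite domain, though not to all
$\NP$-hard languages there. The bound also holds for co-nondeterministic
compression, where $O(\NRD_S(n)\log n)$ bits suffice. Lower bounds obtained by
composing an OR of instances in the manner of~\cite{FS,DvM} all apply to that
model. So this method cannot give a polynomially stronger bound for any of
these problems.

For abduction we cover all three problems and all finite Boolean languages,
under the same assumption (Theorem~\ref{thm:abd} and Table~\ref{tab:overview}).
For Horn, dualHorn, Krom and affine languages, our upper and lower bounds for
deterministic polynomial-time compression match up to $n^\eps$. For the other
languages we prove the lower bound but give no matching kernel. There we show
that a randomised dialogue with an unbounded oracle needs only
$O(n\,\NRD_S(n)\log^2n)$ bits (Theorem~\ref{thm:upper}).

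A non-redundant formula can store one bit per constraint, by keeping or
dropping it. This idea also underlies the streaming lower bound in~\cite{SV}.
The new difficulty is that, in a kernel lower bound, the instance itself has to
read the bits. To do so it must know which tuples of variables carry a
constraint, and a list of these tuples is as long as the data to be stored. We
arrange the tuples in a binary tree and let each one store the names of its two
children. Only the root has to be known in advance. Statements marked `$\star$'
are proved in the appendix.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
finite Boolean language $S$ (first row that applies)
 & $\ABD$ & $\ABD_\le$ & $\ABD_=$\\
\midrule
essentially positive, or 2-affine & $\PP$ & $\PP$ & $\PP$\\
essentially negative & $\PP$ & $\PP$ & $\NRD_S$\\
dualHorn & $\PP$ & $n^2$ & $n^2$\\
1-valid Horn, or 1-valid affine & $\PP$ & $\NRD_S$ & $\NRD_S$\\
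Horn, Krom or affine & $\NRD_S$ & $\NRD_S$ & $\NRD_S$\\
any other & $\ge\NRD_S$ & $\ge\NRD_S$ & $\ge\NRD_S$\\
\bottomrule
\end{tabular}
\caption{Optimal size of a polynomial-time compression for the parameter
$n=|V|$, up to a factor $n^\eps$ and assuming $\nocollapse$. The last row gives
lower bounds only.}\label{tab:overview}
\end{table}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Constants in $O$-notation may depend on the
constraint language.

\paragraph{Kernels and compressions.}
A cost bound $c(n)$ always refers to instances with at most $n$ variables. A
\emph{compression} of cost $c$ is a polynomial-time many-one reduction to an
arbitrary language whose outputs have at most $c(n)$ bits. It is a
\emph{kernel} if the target is the problem itself. In a
\emph{protocol}~\cite{DvM}, a player who holds the instance exchanges messages
with a deterministic, computationally unbounded oracle that does not see it. We
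let the player toss coins and run in expected polynomial time, but her answer
must always be correct. The cost is the expected number of bits exchanged. The
next notion is co-nondeterministic compression.

\begin{definition}
Let $W$ be an arbitrary set of binary strings and $Q$ a relation in $\NP$. Call
$w$ a \emph{refutation} of an instance $I$ if $w\in W$ and $(I,w)\in Q$. A
problem has \emph{refutations of cost $c$} if $W$ and $Q$ can be chosen so that
no yes-instance has a refutation and every no-instance with at most $n$
variables has one of length at most $c(n)$.
\end{definition}

\begin{lemma}\label{lem:models}
If a problem has a compression or a protocol of cost $c$, then both the problem
and its complement have refutations of cost $O(c)$.
\end{lemma}
\begin{proof}
A compression yields a protocol, and a protocol for a problem yields one for
its complement. Let $W$ consist of the transcripts in which the oracle's
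messages follow the protocol. Let $(I,w)\in Q$ if, for some coin tosses, the
player on input $I$ follows the transcript $w$ and rejects within three times
her expected time bound. By Markov's inequality, some run on a no-instance
respects this time bound and exchanges at most $3c(n)$ bits.
\end{proof}

\paragraph{Constraints and $S$-formulas.}
A \emph{language} $S$ is a finite set of relations over a finite domain
$D\supseteq\{0,1\}$, and $r$ denotes its largest arity. It is \emph{Boolean} if
$D=\{0,1\}$, and \emph{non-trivial} if some relation is neither empty nor full.
An \emph{$S$-formula} is a set of constraints $R(x_1,\dots,x_k)$ with $R\in S$,
read conjunctively. Variables may repeat within a constraint. Over any domain,
$\SAT(S)$ is the problem of deciding whether an $S$-formula has a model.

The \emph{co-clone} $\clos S$ consists of the relations definable from $S$ and
equality by conjunction and existential quantification. A \emph{polymorphism}
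of $S$ is an operation on $D$ that, applied coordinatewise, preserves every
relation of $S$. A non-empty relation lies in $\clos S$ if and only if all
polymorphisms of $S$ preserve it~\cite{Geiger}. We call $S$ \emph{projective} if
every polymorphism has the form $f(x_1,\dots,x_k)=\pi(x_i)$ for a permutation
$\pi$ of $D$.

Boolean co-clones are named as in~\cite{BRSV,MMS}. The \emph{Schaefer}
languages are those contained in $\cc{IE}_2$ (Horn), $\cc{IV}_2$ (dualHorn),
$\cc{ID}_2$ (Krom) or $\cc{IL}_2$ (affine). The 1-valid relations, those
containing the all-ones tuple, form $\cc{II}_1$. Its Horn and affine parts are
$\cc{IE}_1$ and $\cc{IL}_1$. The 2-affine relations, defined by equations in at
most two variables, form $\cc{ID}_1$. Relations defined by unit clauses,
equalities and negative clauses are \emph{essentially negative}
($\cc{IS}_{12}$), and \emph{essentially positive} ($\cc{IS}_{02}$) is the dual
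notion. Horn, dualHorn and essentially positive relations are characterised by
closure under $x\land y$, $x\lor y$ and $x\lor(y\land\neg z)$, respectively. Put
$T=\{1\}$, $F=\{0\}$ and $S_T=S\cup\{T\}$. We assume that no relation of $S$ is
empty, since a formula using an empty relation can be rejected at once.

\begin{proposition}[\cite{Post,Schaefer,BRSV}]\label{prop:post}
Let $S$ be a Boolean language.
\begin{enumerate}
\item $\SAT(S)$ is $\NP$-complete if $S$ is projective, and in $\PP$ otherwise.
\item If $S$ is Schaefer, then $\SAT(S\cup\{T,F\})$ and implication between
$S$-formulas are in $\PP$. Otherwise $S\cup\{T,F\}$ is projective.
\item If $S$ is contained in none of $\cc{IV}_2$, $\cc{IS}_{12}$, $\cc{ID}_1$,
then $\clos{S_T}$ is one of $\cc{IE}_1$, $\cc{IL}_1$, $\cc{IL}_2$, $\cc{II}_1$,
or it contains both $x\to y$ and $\neg x\lor\neg y$.
\end{enumerate}
\end{proposition}

\paragraph{Non-redundancy.}
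A formula is \emph{non-redundant} if each of its constraints has a
\emph{witness}, that is, an assignment violating this constraint and no other.
Let $\NRD_S(n)$ be the largest size of a non-redundant $S$-formula on $n$
variables. Every $S$-formula on $n$ variables has an equivalent subformula with
at most $\NRD_S(n)$ constraints. For non-trivial $S$ we have
$\lfloor n/r\rfloor\le\NRD_S(n)\le|S|n^r$.

\begin{lemma}\label{lem:nrd}
\begin{enumerate}
\item For integers $K\ge1$ and $n\ge r$, $\NRD_S(Kn)\le(2rK)^r\,\NRD_S(n)$.
\item If all relations of $S$ are conjunctions of clauses with at most $k$
literals, then $\NRD_S(n)=O(n^k)$. If they are all conjunctions of linear
equations over one field, then $\NRD_S(n)\le n+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1.) Split the $Kn$ variables into at most $2rK$ blocks of size at most
$\lfloor n/r\rfloor$. Each constraint lies within a union of $r$ blocks, and
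subformulas of non-redundant formulas are non-redundant.

(2.) From each constraint choose a clause or equation that its witness
violates. The witness satisfies all other chosen ones. So the clauses are
distinct, and the equations are linearly independent as affine forms.
\end{proof}

\paragraph{Abduction.}
Let $S$ be Boolean. An instance consists of a set $V$ of $n$ variables, sets
$H,M\subseteq V$, which may overlap, and an $S$-formula $\KB$ over $V$. An
\emph{explanation} is a set $E\subseteq H$ such that $\KB\land E$ is satisfiable
and $\KB\land E\models M$. As in~\cite{MMS}, $\ABD(S)$ asks whether an
explanation exists. The problems $\ABD_\le(S)$ and $\ABD_=(S)$ also receive a
number $s$ and require $|E|\le s$ and $|E|=s$, respectively.

\subsection{Formulas as Memory}

For an assignment $\sigma\colon[n]\to D$ and $u\in[n]^k$, write
$\sigma(u)=(\sigma(u_1),\dots,\sigma(u_k))$.

\begin{definition}
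An \emph{$S$-frame} on $[n]$ is a triple $(R,b,A)$, where $R\in S$ has arity $k$,
$b\in D^k\setminus R$ and $A\subseteq[n]^k$, for which there exist
\begin{itemize}
\item an assignment $\sigma_0$ with $\sigma_0(u)\in R$ for all $u\in A$, and
\item for each $u\in A$, an assignment $\sigma_u$ with $\sigma_u(u)=b$ and
$\sigma_u(u')\in R$ for all $u'\in A\setminus\{u\}$.
\end{itemize}
The elements of $A$ are called \emph{addresses}.
\end{definition}

\begin{lemma}\label{lem:frame}
If $S$ is non-trivial and $n\ge r$, there is an $S$-frame on $[n]$ with
$|A|\ge\NRD_S(n)/(|S||D|^r)-1$.
\end{lemma}
\begin{proof}
Group the constraints of a largest non-redundant formula by their relation and
by the tuple of values that their witness gives them. Take a largest group and
remove one constraint. The witness of the removed constraint is $\sigma_0$.
\end{proof}

A set $B\subseteq A$ can be stored as the formula
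$\{R(u)\mid u\in A\setminus B\}$. For an address $u$, this formula has a model
mapping $u$ to $b$ if and only if $u\in B$. For tuples outside $A$ the test
means nothing.

\begin{example}
Let $R$ be Boolean equality, $b=(0,1)$ and $A=\{(i,i+1)\mid i<n\}$. Give every
address a bit, not all the same, and store the sets $B_0$ and $B_1$ of addresses
with bit $0$ and $1$. Testing an address against both sets reveals its bit. But
the tuple $(1,n)$ passes both tests, so a nondeterministic reader who uses it
can claim either bit. Here addresses are easy to recognise. In an arbitrary
frame we have no circuit of size near $n$ that recognises them.
\end{example}

\begin{definition}
A \emph{probe system} over $A\subseteq[n]^k$ consists of \emph{banks}
$A_1,\dots,A_m\subseteq A$ and a 3-CNF formula $\psi$ whose variables include
$q_{j,i,v}$ for $j\in[m]$, $i\in[k]$, $v\in[n]$. For every model of $\psi$ and
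every $j$, one of the following must hold. Either all $q_{j,i,v}$ are $0$, or
there is $p\in[n]^k$ such that $q_{j,i,v}=1$ exactly if $p_i=v$. In the second
case the model \emph{probes bank $j$ at $p$}. The probe is a \emph{hit} if
$p\in A_j$ and a \emph{miss} if $p\in A\setminus A_j$. A probe outside $A$ is
neither.
\end{definition}

Let $|\psi|$ be the number of variables plus the number of clauses of $\psi$.
Note that $|\psi|\ge mn$. The next lemma is the central step. It stores about
$|A|$ strings so that they can be read reliably, whatever happens to probes
outside $A$.

\begin{lemma}\label{lem:tree}
Fix $k$ and a set $L\subseteq\{0,1\}^*$ in $\NP$. Given $A\subseteq[n]^k$ and
strings $z_1,\dots,z_t\in\{0,1\}^\ell$, where $t$ is a power of two and
$2t-1\le|A|$, one can compute in polynomial time a probe system over $A$ with
$|\psi|\le n\,(\ell+\log n)^{O(1)}$ such that:
\begin{enumerate}
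\item if some $z_i$ is in $L$, then $\psi$ has a model all of whose probes are
hits;
\item if $\psi$ has a model without a miss, then some $z_i$ is in $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Arrange $2t-1$ addresses as the nodes of a complete binary tree of depth
$h=\log t\le k\log n$. The \emph{content} of the $i$th leaf is $z_i$. The
content of an inner node is the binary encoding of its two children, each of
which is a tuple in $[n]^k$. Pad all contents to length
$\lambda=\max\{\ell,2k\lceil\log n\rceil\}$.

There is one bank for each triple $j=(g,e,\beta)$ with $0\le g\le h$,
$e\in[\lambda]$ and $\beta\in\{0,1\}$. It consists of the nodes of depth $g$
whose content has $\beta$ as its $e$th bit.

Consider the following Boolean circuit. Its inputs are words
$c^0,\dots,c^h\in\{0,1\}^\lambda$, directions $d_0,\dots,d_{h-1}\in\{0,1\}$ and
an $\NP$-certificate for a string of length $\ell$. Let $p^0$ be the root, which
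is hard-wired. For $g<h$, the circuit checks that $c^g$ encodes two tuples of
$[n]^k$, and lets $p^{g+1}$ be the one selected by $d_g$. It accepts if these
checks succeed and the certificate proves that the first $\ell$ bits of $c^h$
form a string of $L$. In addition, it has gates computing
\[
 q_{(g,e,\beta),i,v}=1\iff c^g_e=\beta\ \text{ and }\ p^g_i=v .
\]
With fan-in two, the circuit has size $n\,(\ell+\log n)^{O(1)}$. Let $\psi$ be
the usual 3-CNF formula, with a variable for each input and gate, that describes
its accepting computations. A model of $\psi$ probes the banks $(g,e,c^g_e)$ at
$p^g$, and it probes no other bank.

For (1.), let the directions lead to a leaf whose string is in $L$, and let the
$c^g$ be the true contents along this path. Every probe is then a hit.

For (2.), take a model without a miss. We show by induction that $p^g$ is a node
of depth $g$ and that $c^g$ is its content. The tuple $p^0$ is the root. Suppose
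$p^g$ is a node of depth $g$. Then $p^g\in A$, so all probes at $p^g$ are hits.
Hence $p^g$ lies in bank $(g,e,c^g_e)$ for every $e$, which says that $c^g$ is
its content. If $g<h$, it follows that $p^{g+1}$ is a child of $p^g$. In the end,
$c^h$ is the content of a leaf, and the certificate shows that its string is
in $L$.
\end{proof}

\begin{definition}
A problem $P$ \emph{reads $S$} if a polynomial-time algorithm maps every
$S$-frame $(R,b,A)$ and probe system over $A$ to an instance of $P$ with
$O(|\psi|)$ variables that is
\begin{itemize}
\item a yes-instance if $\psi$ has a model all of whose probes are hits, and
\item a no-instance if every model of $\psi$ has a miss.
\end{itemize}
\end{definition}

This property passes along polynomial-time reductions that increase the number
of variables at most linearly. The second half of the next proof is the
covering argument of Fortnow and Santhanam~\cite{FS}, in the
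co-nondeterministic form used in~\cite{DvM}.

\begin{lemma}\label{lem:lower}
Let $S$ be non-trivial and $\eps>0$. If $P$ reads $S$ and has refutations of
cost $O(\NRD_S(n)/n^\eps)$, then $\collapse$.
\end{lemma}
\begin{proof}
Let $L$ be $\NP$-complete and let $\ell$ be a large input length. Put
$n=\ell^{\gamma}$ for an integer constant $\gamma$ chosen below. Take the frame
of Lemma~\ref{lem:frame} and the largest power of two $t$ with $2t-1\le|A|$.
Then $t=\Omega(\NRD_S(n))$, and $t$ is polynomially bounded in $\ell$. As $P$
reads $S$, Lemma~\ref{lem:tree} maps each tuple $\bar z\in(\{0,1\}^\ell)^t$ in
polynomial time to an instance $I(\bar z)$ of $P$. It is a no-instance if and
only if no entry of $\bar z$ is in $L$.

For large $\ell$ we have $\log n\le\ell$. So $I(\bar z)$ has at most $Kn$
variables, where $K=\ell^{a}$ and the integer $a$ does not depend on $\gamma$.
Choose $\gamma$ with $\gamma\eps>ar$. By Lemma~\ref{lem:nrd}, every no-instance
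$I(\bar z)$ has a refutation of length
\[
 O\bigl(\NRD_S(Kn)/n^\eps\bigr)
 =O\bigl(\ell^{\,ar-\gamma\eps}\,\NRD_S(n)\bigr)=o(t).
\]
For large $\ell$, therefore, fewer than $2^t$ strings serve as refutations for
all of them.

Let $Z=\{0,1\}^\ell\setminus L$. Say that $w$ \emph{covers} $z$ if $w$ is a
refutation of $I(\bar z)$ for some tuple $\bar z$ containing $z$. Only strings
of $Z$ can be covered. Let $U\subseteq Z$ be non-empty. Each of the $|U|^t$
tuples over $U$ gives a no-instance, so a single $w$ of length less than $t$
refutes at least $(|U|/2)^t$ of them. These tuples contain at least $|U|/2$
different strings, and $w$ covers them all. Repeating this step on the
uncovered strings, we cover $Z$ by at most $\ell+1$ elements of $W$.

Take these elements and the frame as advice. Then $z\notin L$ if and only if
there are a tuple $\bar z$ containing $z$ and an advice string $w$ with
$(I(\bar z),w)\in Q$. Hence the complement of $L$ is in $\NP/\mathrm{poly}$.
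\end{proof}

\section{Compression results for satisfiability and abduction}

We begin with the upper bounds, which need no case distinction over co-clones.
After that we turn to the lower bounds, first for satisfiability and then for
abduction.

\subsubsection*{Upper bounds}

The consequences of a formula can always be described by few of its models. A
related sampling argument is used by Brakensiek and Guruswami~\cite{BG}.

\begin{lemma}\label{lem:list}
Every $S$-formula $\varphi$ on $n$ variables has a list of
$O(\NRD_S(n)\log n)$ models such that each $S$-constraint on these variables is
either implied by $\varphi$ or violated by a model in the list.
\end{lemma}
\begin{proof}
Put $d=\NRD_S(n)$, and let $U$ be a non-empty set of constraints not implied by
$\varphi$. We claim that some model of $\varphi$ violates at least $|U|/(8d)$ of
them. The list is then obtained greedily, as there are at most $|S|n^r$
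constraints.

Suppose the claim fails. For each $C\in U$, fix a model $\tau_C$ of $\varphi$
that violates $C$. Draw $C_1,\dots,C_{4d}$ from $U$ uniformly and independently.
For each $i$, the probability that $\tau_{C_i}$ violates some $C_j$ with $j\ne i$
is less than $1/2$. In some outcome, more than $2d$ indices $i$ avoid this
event. Their constraints are distinct and form a non-redundant formula, which
contradicts the choice of $d$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $S$ be a non-trivial language.
\begin{enumerate}
\item $\SAT(S)$ has refutations of cost $O(\NRD_S(n)\log n)$.
\item If $S$ is a Boolean Schaefer language, the three abduction problems have
kernels with at most $\NRD_S(n)$ constraints and $O(\NRD_S(n)\log n)$ bits.
\item $\SAT(S)$ and, for Boolean $S$, the three abduction problems have
protocols of cost $O(n\,\NRD_S(n)\log^2n)$.
\end{enumerate}
\end{theorem}
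\begin{proof}
Put $d=\NRD_S(n)$ and name the variables $1,\dots,n$.

(1.) Let $W$ be the set of unsatisfiable formulas and let $Q$ be the subformula
relation. A minimal unsatisfiable subformula is non-redundant.

(2.) Delete implied constraints one at a time, using
Proposition~\ref{prop:post}. The models, and hence the explanations, do not
change. The rest of the instance takes $O(n)$ bits, once $s$ is capped at $n+1$.

(3.) We use random sampling in the style of Clarkson~\cite{Clarkson}. The
player sends $n$ and is told $d$. Both parties keep a subformula $\varphi$ of the
input formula, initially empty. The player also keeps a set $U$ of constraints,
initially the whole input formula. In each round she sends $2d$ independent
uniform samples from $U$, which are added to $\varphi$. The oracle replies with
the list of Lemma~\ref{lem:list}, and the player uses it to remove from $U$ all
constraints implied by $\varphi$. A round costs $O(nd\log n)$ bits.

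Among any $2d+1$ samples, at most $d$ are not implied by the remaining $2d$,
because such samples form a non-redundant formula. By symmetry, a uniform
element of $U$ survives a round with probability at most $d/(2d+1)<1/2$. So $U$
is empty after $O(\log n)$ rounds in expectation. Then $\varphi$ is equivalent
to the input formula. The player sends the rest of the instance and the oracle
returns the answer.
\end{proof}

\subsection{Satisfiability}

\begin{lemma}\label{lem:satreads}
If $S\subseteq S'$ and $S'$ is projective, then $\SAT(S')$ reads $S$.
\end{lemma}
\begin{proof}
First we make constants available, in the standard way~\cite{BJK}. Introduce a
variable $c_a$ for each $a\in D$, and the constraint
$R'(c_{a_1},\dots,c_{a_k})$ for each $R'\in S'$ and $(a_1,\dots,a_k)\in R'$. In
any model, the map sending $a$ to the value of $c_a$ is a unary polymorphism,
and hence a permutation. Its inverse is one of its powers and so is a
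polymorphism too. Thus a satisfiable formula containing these constraints has a
model with $c_a=a$ for all $a$. The only polymorphisms of $S'$ that preserve all
singletons are projections. Therefore every fixed non-empty relation on $D$ can
be expressed with the $c_a$ and $O(1)$ fresh variables. Equalities are removed
by identifying variables.

Let a frame $(R,b,A)$ and a probe system be given. For each bank $j$ take fresh
variables $x_{j,1},\dots,x_{j,n}$, and write
$x_j(u)=(x_{j,u_1},\dots,x_{j,u_k})$. Impose
\begin{align}
 &R(x_j(u)) &&\text{for all $j$ and all } u\in A\setminus A_j,\label{eq:bank}\\
 &q_{j,i,v}=1\ \to\ x_{j,v}=b_i &&\text{for all } j,i,v,\label{eq:link}
\end{align}
and the clauses of $\psi$, with the variables of $\psi$ restricted to $\{0,1\}$.
The constraints~\eqref{eq:bank} are numerous, but they are $S$-constraints and
need no further variables. There are only $O(|\psi|)$ other constraints, and we
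express them as above. So the instance has $O(|\psi|)$ variables.

A model of $\psi$ whose probes are hits extends to a model of the instance. If
bank $j$ is probed at $u\in A_j$, assign $\sigma_u$ to its variables. If it is not
probed, assign $\sigma_0$. Conversely, a miss at $u\in A\setminus A_j$ forces
$x_j(u)=b\notin R$ by~\eqref{eq:link}, contrary to~\eqref{eq:bank}.
\end{proof}

\begin{theorem}\label{thm:sat}
Let $S$ be a finite projective language over a finite domain. In particular,
$S$ may be any finite Boolean language on the $\NP$-complete side of Schaefer's
dichotomy. Then $\SAT(S)$ has refutations of cost $O(\NRD_S(n)\log n)$. Unless
$\collapse$, for no $\eps>0$ does it have a kernel, a compression, a protocol or
refutations of cost $O(\NRD_S(n)/n^\eps)$.
\end{theorem}
\begin{proof}
A projective language is non-trivial. The upper bound is
Theorem~\ref{thm:upper}. The lower bound follows from
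Lemmas~\ref{lem:satreads}, \ref{lem:lower} and~\ref{lem:models}.
\end{proof}

So every bound $\NRD_S(n)=\Omega(n^\alpha)$ for such a language, however it is
proved, excludes compressions of cost $O(n^{\alpha-\eps})$ under the same
assumption. For example, the positive clauses on a complete $r$-partite
hypergraph are non-redundant, which gives back the bound of~\cite{DvM} for
$r$-CNF formulas. The two halves of the theorem also restrict arbitrary
reductions, even if no good kernel is known for the target.

\begin{corollary}
Let $S$ be projective with $\NRD_S(n)=\Omega(n^\alpha)$, and let $S'$ be any
non-trivial language with $\NRD_{S'}(n)=O(n^\beta)$. Unless $\collapse$, no
polynomial-time many-one reduction from $\SAT(S)$ to $\SAT(S')$ maps $n$
variables to $O(n^\gamma)$ variables for any $\gamma<\alpha/\beta$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}, such a reduction gives $\SAT(S)$ refutations of cost
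$O(n^{\beta\gamma}\log n)$.
\end{proof}

\begin{remark}
Every language is close to a projective one. Let $D=\{0,\dots,|D|-1\}$, and add
to $S$ all singletons, the relation $x+y+z=1$, and the relation
$\sum_{a\in D}y_a=1\land x=\sum_{a\in D}a\,y_a$, with sums taken in the integers.
The second relation is 1-in-3, so each polymorphism is a projection on
$\{0,1\}$. By the third, it is a projection on $D$. By Lemma~\ref{lem:nrd}, the
non-redundancy grows by at most $n+1$.
\end{remark}

\begin{remark}\label{rem:domains}
Over larger domains, $\NP$-hardness cannot replace projectivity. On
$\{0,1,2,3\}$, take the singletons, 1-in-3 on $\{0,1\}$, and
$\{2,3\}^k\setminus\{(2,\dots,2)\}$. The non-redundancy is $\Omega(n^k)$. Yet a
formula either is trivially unsatisfiable or splits into two independent parts.
The part over $\{2,3\}$ is decidable in polynomial time, and Gaussian elimination
reduces the other part to $n+1$ constraints.
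\end{remark}

\subsection{Abduction}

From now on $S$ is Boolean. Abduction can be hard when satisfiability is easy,
so the memory now has to be read through the choice of an explanation.

Suppose that $R'\in\clos S$ and no two coordinates of $R'$ agree in all its
tuples. Then equality can be removed from the definition of $R'$ by
substituting for quantified variables. Replacing a constraint on $R'$ by this
definition, with fresh variables outside $H\cup M$, preserves the explanations.
This is the replacement behind base independence in~\cite{MMS}. It costs $O(1)$
variables per constraint, and we apply it silently to at most $O(|\psi|)$
constraints.

\begin{lemma}[$\star$]\label{lem:reductions}
There are polynomial-time reductions with a linear increase in the number of
variables from $\ABD(S)$ to $\ABD_\le(S)$, from $\ABD_\le(S)$ to $\ABD_=(S)$,
from $\ABD(S_T)$ to $\ABD(S)$, and from $\ABD_\le(S_T)$ to $\ABD_\le(S)$.
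\end{lemma}

The next two proofs share a \emph{control part}. Add to $\psi$ the clause
$p\lor\neg p$ for each of its variables $p$. Take a hypothesis $h_l$ for each
literal $l$ and a manifestation $m_C$ for each clause $C$, with the constraints
$h_l\to m_C$ for $l\in C$.

\begin{lemma}\label{lem:conflict}
If $\clos{S_T}$ contains $x\to y$ and $\neg x\lor\neg y$, then $\ABD(S_T)$
reads $S$.
\end{lemma}
\begin{proof}
To the control part add $\neg h_p\lor\neg h_{\neg p}$ for each variable $p$ of
$\psi$, and the constraints~\eqref{eq:bank}. For $q=q_{j,i,v}$, add
$h_q\to x_{j,v}$ if $b_i=1$, and $\neg h_q\lor\neg x_{j,v}$ if $b_i=0$.

Take a model of $\psi$ whose probes are hits, and let $E$ consist of the
hypotheses of its true literals. Then $\KB\land E\models M$. To satisfy
$\KB\land E$, set the other hypotheses to $0$ and the manifestations to $1$, and
assign the banks as in Lemma~\ref{lem:satreads}.

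Conversely, let $E$ be an explanation. Hypotheses occur only negatively in
$\KB$, so $\KB\land E$ has a model in which all hypotheses outside $E$ are $0$. If
a clause $C$ had no literal $l$ with $h_l\in E$, we could also set $m_C$ to $0$.
Thus $E$ selects a literal from every clause, and exactly one literal of every
variable. It defines a model of $\psi$. A miss would force $x_j(u)=b$ for some
$u\in A\setminus A_j$, contrary to~\eqref{eq:bank}.
\end{proof}

For 1-valid languages every set of hypotheses is consistent, so the last proof
does not apply. Instead we detect the presence of a constraint by entailment.

\begin{lemma}\label{lem:definite}
If $S\subseteq S'\subseteq\cc{IE}_1$ and $\clos{S'}$ contains $x\to y$, then
$\ABD_\le(S')$ reads $S$.
\end{lemma}
\begin{proof}
The relation $R$ of the frame is 1-valid and closed under $\land$. So there is a
least tuple of $R$ above $b$, and it differs from $b$. Choose a position $i^*$ with
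$b_{i^*}=0$ at which this tuple is $1$. Every tuple of $R$ above $b$ is $1$ at
$i^*$.

To the control part add $R(x_j(u))$ for all $u\in A_j$, and $h_q\to x_{j,v}$ for
all $q=q_{j,i,v}$ with $b_i=1$. For each $q=q_{j,i^*,v}$, add a manifestation
$o_{j,v}$ with
\[
 h_{\neg q}\to o_{j,v}\qquad\text{and}\qquad x_{j,v}\to o_{j,v}.
\]
Let $s$ be the number of variables of $\psi$. The knowledge base is 1-valid.

Take a model of $\psi$ whose probes are hits, and let $E$ consist of the
hypotheses of its $s$ true literals. These directly entail all manifestations
except $o_{j,u_{i^*}}$, where bank $j$ is probed at $u\in A_j$. There $E$ forces
$x_j(u)\ge b$. The constraint $R(x_j(u))$ then forces $x_{j,u_{i^*}}$, and with it
$o_{j,u_{i^*}}$.

Conversely, let $E$ be an explanation with $|E|\le s$. As before, $E$ selects a
literal from every clause. By the clauses $p\lor\neg p$ and the size bound, it
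defines a model of $\psi$. Suppose this model has a miss in bank $j$ at $u$.
Assign $\sigma_u$ to bank $j$, set $o_{j,u_{i^*}}$ and the hypotheses outside $E$ to
$0$, and set everything else to $1$. As $u\notin A_j$ and $\sigma_u(u)=b$, this
satisfies $\KB\land E$. It violates $M$, a contradiction.
\end{proof}

Three families of languages remain.

\begin{lemma}[$\star$]\label{lem:affine}
If $\clos{S_T}=\cc{IL}_2$, then $\ABD(S_T)$ reads $S$. If
$\clos{S_T}=\cc{IL}_1$, then $\ABD_\le(S_T)$ reads $S$.
\end{lemma}

\begin{lemma}[$\star$]\label{lem:negative}
Let $S$ be essentially negative but not 2-affine, and let $\eps>0$. Unless
$\collapse$, $\ABD_=(S)$ has no refutations of cost $O(\NRD_S(n)/n^\eps)$.
\end{lemma}

\begin{lemma}[$\star$]\label{lem:dual}
Let $S$ be dualHorn but not essentially positive, and let $\eps>0$. Then
$\ABD_\le(S)$ and $\ABD_=(S)$ have compressions of cost $O(n^2)$. Unless
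$\collapse$, they have no refutations of cost $O(n^{2-\eps})$.
\end{lemma}

\begin{theorem}\label{thm:abd}
Assume $\nocollapse$. Let $S$ be a finite Boolean language and $\eps>0$.
\begin{enumerate}
\item All three abduction problems are in $\PP$ if $S$ is contained in
$\cc{IS}_{02}$ or $\cc{ID}_1$. So are $\ABD(S)$ and $\ABD_\le(S)$ if
$S\subseteq\cc{IS}_{12}$, and $\ABD(S)$ if $S$ is contained in $\cc{IV}_2$,
$\cc{IE}_1$ or $\cc{IL}_1$.
\item If $S\subseteq\cc{IV}_2$ and $S\not\subseteq\cc{IS}_{02}$, then
$\ABD_\le(S)$ and $\ABD_=(S)$ have compressions of cost $O(n^2)$, but no
compression or protocol of cost $O(n^{2-\eps})$.
\item In every other case, the problem has no compression or protocol of cost
$O(\NRD_S(n)/n^\eps)$. It has a protocol of cost $O(n\,\NRD_S(n)\log^2n)$. If $S$
is Schaefer, it also has a kernel of cost $O(\NRD_S(n)\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
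(1.) These cases are known; see~\cite{NZ} and~\cite[Cor.~16, Lemmas 18, 19,
21]{MMS}. For $\cc{IL}_1$ it suffices to test $E=H$.

(2.) This follows from Lemmas~\ref{lem:dual} and~\ref{lem:models}.

(3.) The upper bounds are in Theorem~\ref{thm:upper}. If $S$ is essentially
negative, only $\ABD_=(S)$ is left, and Lemma~\ref{lem:negative} applies.
Otherwise we are in the situation of Proposition~\ref{prop:post}(3). By
Lemmas~\ref{lem:lower} and~\ref{lem:models}, it suffices that the problem or its
complement reads $S$.

If $\clos{S_T}$ contains $x\to y$ and $\neg x\lor\neg y$, or equals $\cc{IL}_2$,
then all three problems read $S$, by Lemmas~\ref{lem:conflict},
\ref{lem:affine} and~\ref{lem:reductions}. If $\clos{S_T}$ is $\cc{IE}_1$ or
$\cc{IL}_1$, only $\ABD_\le(S)$ and $\ABD_=(S)$ are left. They read $S$ by
Lemmas~\ref{lem:definite}, \ref{lem:affine} and~\ref{lem:reductions}.

Finally, let $\clos{S_T}=\cc{II}_1$. Then $S'=S\cup\{T,F\}$ is projective, and
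$\SAT(S')$ reads $S$ by Lemma~\ref{lem:satreads}. Take an $S'$-formula, in which
we may assume that no variable is constrained by both $T$ and $F$. Merge the
variables constrained by $T$ into one variable $v_1$, and those constrained by
$F$ into $v_0$. Drop these unary constraints, and put $H=\{v_1\}$ and
$M=\{v_0\}$. The resulting $\KB$ is 1-valid. So an explanation exists if and only
if $\KB\land v_1\models v_0$, that is, if and only if the formula was
unsatisfiable. By Lemma~\ref{lem:reductions}, the complements of all three
problems read $S$.
\end{proof}

\begin{example}
For $k\ge2$, the languages $\{x_1\land\dots\land x_k\to y,\,T,\,F\}$ all generate
$\cc{IE}_2$, and so have the same complexity in~\cite{MMS}. Their non-redundancy
is $\Theta(n^{k+1})$, as complete $(k+1)$-partite formulas show. Under our
assumption, the optimal exponent of all three problems is therefore $k+1$. The
dual languages $\{y\to x_1\lor\dots\lor x_k,\,T,\,F\}$ have the same
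non-redundancy. For them $\ABD$ is in $\PP$, and the other two problems have
exponent $2$ for every $k$.
\end{example}

\section{Conclusion}

Assuming $\nocollapse$, non-redundancy is a lower bound, up to $n^\eps$, on the
kernel size of every $\NP$-complete satisfiability problem in Schaefer's
dichotomy. Up to the same factor, it is the optimal size of a
co-nondeterministic compression. It is also a lower bound for every intractable
positive abduction problem over a finite Boolean language, except for the
dualHorn cases, which have exponent two. For Schaefer languages this settles
the compression of abduction in terms of $\NRD_S$.

We have not shown that $\NP$-complete satisfiability problems have ordinary
kernels of size close to $\NRD_S(n)$, nor that abduction has such kernels for
non-Schaefer languages. For satisfiability, Theorem~\ref{thm:sat} shows that a
counterexample would need a lower-bound method that distinguishes deterministic
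from co-nondeterministic compression. A first step towards a positive answer
would be to remove the factor $n$ from the protocol of
Theorem~\ref{thm:upper}. We also do not determine $\NRD_S$ itself. Finally,
Remark~\ref{rem:domains} raises the question of which quantity replaces
non-redundancy for non-projective languages over larger domains.

\appendix
\section{Omitted proof details}

\subsection{Reductions between the abduction problems}

\begin{proof}[Proof of Lemma~\ref{lem:reductions}]
For the first reduction put $s=|H|$. For the second, cap $s$ at $|H|$ and add $s$
fresh hypotheses that occur in no constraint.

For the third, remove from $H$ and $M$ the variables constrained by $T$. They are
true in every model, so this affects neither the existence nor the least size
of an explanation. Replace them by one fresh variable $v_1$, drop the
$T$-constraints, and put $v_1$ into both $H$ and $M$. If $E$ is an explanation of
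the old instance, then $E\cup\{v_1\}$ is one of the new instance. Conversely, an
explanation $E'$ of the new instance entails $v_1$, so $E'\setminus\{v_1\}$ is an
explanation of the old one.

For the fourth, take two copies of the instance just constructed that share
only $v_1$, and use the bound $2s+1$. An old explanation of size at most $s$ gives
a new one of size at most $2s+1$. Conversely, a new explanation entails $v_1$,
and the two copies are independent once $v_1=1$. So its part in each copy,
without $v_1$, is an old explanation. One of the two parts has size at most $s$.
\end{proof}

\subsection{Affine languages}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
The constraints $R(u)$ for $u\in A$ are non-redundant, so $|A|\le n+1$ by
Lemma~\ref{lem:nrd}. We can therefore forbid misses explicitly. Add to $\psi$
the clause $\bigvee_{i\in[k]}\neg q_{j,i,u_i}$ for all $j$ and
$u\in A\setminus A_j$, and the clause $p\lor\neg p$ for each variable $p$. The
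result $\psi'$ has size $O(|\psi|)$. It is satisfiable if and only if $\psi$ has a
model without a miss.

Take a hypothesis $h_l$ for each literal $l$ and a manifestation $m_C$ for each
clause $C$ of $\psi'$. For each $l\in C$, take a further hypothesis $h_{C,l}$ and
the equation
\[
 h_{C,l}\oplus m_C\oplus h_l=1 .
\]
This equation lies in $\cc{IL}_1$, and it says that $h_{C,l}=1$ exactly if
$m_C=h_l$. In the case $\cc{IL}_2$, also add $h_p\oplus h_{\neg p}=1$ for each
variable $p$. In the case $\cc{IL}_1$, let $s$ be the number of variables plus the
number of clauses of $\psi'$. In both cases a model of $\psi'$ gives an
explanation, of size $s$ in the second case. It consists of $h_l$ for all true
literals $l$ and, for each clause $C$, one $h_{C,l}$ with $l$ true.

Conversely, let $E$ be an explanation in the case $\cc{IL}_2$, and take a model
of $\KB\land E$. All $m_C$ are $1$ in it. For each clause $C$, some $h_{C,l}$ is in
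$E$, because otherwise we could flip $m_C$ together with all $h_{C,l}$. For this
literal, $h_l=m_C=1$. So the values of the $h_l$ define a model of $\psi'$.

In the case $\cc{IL}_1$, let $E$ be an explanation with $|E|\le s$. Form the graph
on the variables $h_l$ and $m_C$ that has an edge $\{m_C,h_l\}$ for each
$h_{C,l}\in E$. The models of $\KB\land E$ correspond to the assignments of the
vertices that are constant on components and give $1$ to all $h_l\in E$. Hence
every component with a manifestation contains some $h_l\in E$. Counting this
element and the edges, such a component accounts for at least as many elements
of $E$ as it has vertices. So the number of literals in these components is at
most the number of variables of $\psi'$. Every $m_C$ has a neighbour, so these
literals meet every clause, including each $p\lor\neg p$. They therefore form a
model of $\psi'$.
\end{proof}

\subsection{Essentially negative languages}

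\begin{proof}[Proof of Lemma~\ref{lem:negative}]
For $R\in S$, divide the non-constant coordinates into classes of coordinates
that agree in all tuples. A tuple of $R$ is determined by the set of classes on
which it is $1$. Call these sets \emph{allowed}. Switching a class from $1$ to $0$
preserves the unit clauses, equalities and negative clauses that define $R$.
So subsets of allowed sets are allowed, and in particular all singletons are.

Since $S$ is not 2-affine, some relation has a set of classes that is not
allowed. Let $k\ge2$ be the largest size of an inclusion-minimal such set, over
all relations of $S$. Every relation of $S$ is then a conjunction of clauses
with at most $k$ literals, so $\NRD_S(n)=O(n^k)$.

Take a relation with a minimal such set of size $k$. Substitute
$x_1,\dots,x_k$ for these classes, $v_1$ for the coordinates that are constantly
$1$, and $v_0$ for all others. The resulting constraint implies
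$\neg x_1\lor\dots\lor\neg x_k$, and it is equivalent to this clause if $v_1=1$
and $v_0=0$. Given a $k$-uniform hypergraph, impose this constraint on each edge,
always with the same $v_0$ and $v_1$. Let $H$ be the vertex set and
$M=\emptyset$. The explanations are exactly the independent sets, that is, the
complements of the vertex covers.

Dell and van Melkebeek~\cite{DvM} proved that, for $k\ge2$ and unless
$\collapse$, vertex cover in $k$-uniform hypergraphs on $n$ vertices has no
protocol of cost $O(n^{k-\eps})$, even with a co-nondeterministic player.
Refutations of that cost would give such a protocol: the player guesses $w$,
verifies $(I,w)\in Q$, and asks the oracle whether $w\in W$.
\end{proof}

\subsection{DualHorn languages}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For the upper bound we may assume that $\KB$ is satisfiable. Its models are
closed under $\lor$. So $E$ is consistent with $\KB$ if and only if each $h\in E$
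is. The same applies to $\KB\land\neg m$. Hence $\KB\land E\models m$ if and only
if $\KB\models m$ or $\KB\land h\models m$ for some $h\in E$. The explanations are
thus determined by $O(n^2)$ bits, each computable in polynomial time.

For the lower bound, let $S_\to$ be the language whose only relation is
$x\to y$. The implications from one half of the variables to the other half are
non-redundant, so $\NRD_{S_\to}(n)=\Omega(n^2)$. By Lemmas~\ref{lem:definite}
and~\ref{lem:lower}, $\ABD_\le(S_\to)$ has no refutations of cost
$O(n^{2-\eps})$ unless $\collapse$. By Lemma~\ref{lem:reductions}, it remains to
reduce this problem to $\ABD_\le(S_T)$ using $O(1)$ new variables in total.

Let $R\in S$ be a relation that is not essentially positive, and let $c$ be its
greatest tuple. For tuples $a,a'$ put $a\ast a'=a\lor(c\land\neg a')$. For
$a_1,a_2,a_3\in R$ we have
\[
 a_1\ast(a_3\ast a_2)=a_1\lor(a_2\land\neg a_3),
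\]
so $R$ is not closed under $\ast$. Choose $a,a'\in R$ with $a\ast a'\notin R$.
Replacing $a'$ by $a\lor a'$ does not change $a\ast a'$, so we may assume
$a\le a'\le c$.

Substitute $v_1$ for the coordinates where $a$ is $1$, $y$ for those where
$a'\land\neg a$ is $1$, $x$ for those where $c\land\neg a'$ is $1$, and $v_0$ for
the rest. If $v_0$ occurs, the constraint forces it to be $0$. With $v_1=1$ and
$v_0=0$, the values $(x,y)=(0,0),(0,1),(1,1)$ give the tuples $a,a',c\in R$,
while $(1,0)$ gives $a\ast a'\notin R$. So, after adding $T(v_1)$, every
implication can be written as one $R$-constraint, and all of them share $v_0$
and $v_1$.
\end{proof}

\end{document}
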